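# The Exact Sample Complexity of Maximum Weighted Loss Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor with small average loss can still serve some groups badly. Maximum weighted loss discrepancy (MWLD) measures this over all groups at once. When a group of mass $\alpha$ has weight $\alpha^k$, Khani, Raghunathan and Liang showed that $O(\log(1/\delta)/\epsilon^{2+2/k})$ samples suffice to estimate MWLD within $\epsilon$ with probability $1-\delta$. We determine the optimal number of samples, including its leading constant. We show three things:
1) As $\epsilon,\delta\to0$, it is necessary and sufficient to have $(c_k+o(1))\log(1/\delta)/\epsilon^{\max(2,1/k)}$ samples, for an explicit $c_k$.
2) The plug-in estimator attains $c_k$ if and only if $k>1/2$. For $k\le1/2$ it loses a factor of at least $2^{1/k-1}$, which a scalar correction removes.
3) For every weight that depends on group size alone, one formula gives the minimax error within a factor of 16 at every sample size.

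The last result extends to all law-invariant coherent risk measures of a bounded loss, with a slightly larger factor.

## 1 Introduction

An auditor often does not know in advance which groups a predictor harms. Khani, Raghunathan and Liang [9] proposed to examine all of them, through

$$\mathrm{MWLD}(w)=\sup_g\; w(g)\,\big|\mathbb E[\ell\mid g]-\mathbb E[\ell]\big|.$$

Their main theorem concerns the weights $w^k(g)=\mathbb E[g]^k$ with $k\in(0,1]$. It states that the plug-in estimator takes $O(n\log n)$ time and is accurate once $n\ge C\log(1/\delta)/\epsilon^{2+2/k}$. They give no lower bound for these weights, and they ask which other weights can be handled.

We consider two questions: (i) how many samples does an audit need, and (ii) is the plug-in estimator the best use of them? Work on risk measures points to the right exponent, $\max(2,1/k)$. It occurs in distributionally robust optimization [4], and an upper bound of this order can be extracted from recent inequalities for conditional value at risk [12]. Those results leave a constant factor undetermined, so they cannot answer (ii).

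Our main result (Theorem 1) answers both questions for every $k$. The table lists sample sizes divided by $\log(1/\delta)$. Its last two columns are asymptotically exact.

| | Upper bound of [9] | Plug-in estimator | Best estimator |
|---|---|---|---|
| $k=1$ | $C\epsilon^{-4}$ | $\frac18\epsilon^{-2}$ | $\frac18\epsilon^{-2}$ |
| $\frac12<k<1$ | $C\epsilon^{-2-2/k}$ | $c_k\epsilon^{-2}$ | $c_k\epsilon^{-2}$ |
| $k=\frac12$ | $C\epsilon^{-6}$ | $\epsilon^{-2}$ | $\frac12\epsilon^{-2}$ |
| $k<\frac12$ | $C\epsilon^{-2-2/k}$ | $\epsilon^{-1/k}$ | $c_k\epsilon^{-1/k}$, with $2^{-1/k}\le c_k\le2^{1-1/k}$ |

Next, we find the minimax rate for every size-based weight (Theorem 2), which answers the statistical part of the question of [9] for this class. Finally, we close a gap between the upper and lower bounds of Kania [8] for coherent risk measures (Proposition 2).

**Setup.** Fix a predictor, and let $\ell(z)\in[0,1]$ be its loss on individual $z\sim p^\star$. Write $P$ for the law of $\ell$, $\mu$ for its mean, and $S(x)=P(\ell>x)$. Hats denote the same objects under the empirical distribution of $n$ i.i.d. individuals. We abbreviate $\int f\,dP$ to $Pf$. The Poisson and Bernoulli divergences are

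$$D(x\|y)=x\log\frac xy-x+y,\qquad \mathrm{kl}(a\|b)=D(a\|b)+D(1-a\|1-b),$$

with $D(0\|y)=y$ and $D(x\|0)=\infty$ for $x>0$.

Our upper bounds hold for all $P$. Our lower bounds use populations supported on two individuals with losses $0$ and $1$, so they apply to every loss and predictor that attain both values.

## 2 Maximum Weighted Loss Discrepancy with Size-Based Weights

A *group* is a measurable function $g$ with values in $[0,1]$ and $\mathbb E[g]>0$. Its loss is $\mathbb E[\ell\mid g]=\mathbb E[g\ell]/\mathbb E[g]$.

**Definition 1 (Size-based MWLD).** For any $\phi:(0,1]\to[0,1]$, let

$$M_\phi(P)=\sup_g\;\phi(\mathbb E[g])\,\big|\mathbb E[\ell\mid g]-\mu\big|.$$

We write $M_k$ when $\phi(\alpha)=\alpha^k$.

Allowing fractional membership does not change $M_k$, because a $\{0,1\}$-valued group attains the supremum (Lemma 3). Thus $M_k(P)$ and $M_k(\hat P)$ are exactly the target and the plug-in estimator of [9]. For general $\phi$, fractional membership does not change the target when $p^\star$ has no atoms.

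**Lorenz curve interpretation.** If $\mathbb E[g]=\alpha$, then

$$\mathbb E[g\ell]=\int_0^1\mathbb E\big[g\,\mathbb I[\ell>x]\big]dx\le\int_0^1\min(\alpha,S(x))\,dx,$$

with equality when $g$ collects the largest losses. Put

$$G_\alpha(a)=\min(a,\alpha)-\alpha a,\qquad L_P(\alpha)=\int_0^1G_\alpha(S(x))\,dx.$$

The largest value of $\mathbb E[g(\ell-\mu)]$ is then $L_P(\alpha)$. By taking complements, the smallest is $-L_P(1-\alpha)$. Hence

$$M_\phi(P)=\sup_{0<\alpha<1}\frac{\phi(\alpha)}{\alpha}\max\{L_P(\alpha),L_P(1-\alpha)\}.\tag{1}$$

## 3 Optimal Estimation of Maximum Weighted Loss Discrepancy

Call an estimator *$(\epsilon,\delta)$-accurate* if, under every distribution, its error exceeds $\epsilon$ with probability at most $\delta$. Its *sample complexity* is the least $n$ at which this holds. Fix $k\in(0,1]$, and write $M=M_k(P)$, $\hat M=M_k(\hat P)$ and $\kappa=\max(2,1/k)$. In asymptotic statements, $\epsilon$ and $\delta$ tend to zero at arbitrary relative speeds.

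Let $\theta(r)=(1-r)/\log(1/r)$, and define

$$\Gamma_k=\sup_{0<r<1}\frac{(1-r^k)^{1/k}}{D(\theta(r)\|1)},\qquad \sigma_k^2=\sup_{0<p\le1/2}p^{2k-1}(1-p)\big(k-(k+1)p\big)^2,$$

for $k\le1/2$ and $k\ge1/2$ respectively. The optimal constant is

$$c_k=\begin{cases}2^{-1/k}\,\Gamma_k,&k\le1/2,\\ 2\sigma_k^2,&k\ge1/2.\end{cases}$$

We have $1\le\Gamma_k\le2$ and $\Gamma_{1/2}=2$ (Lemma 4). Both formulas therefore give $c_{1/2}=1/2$. Also $c_1=1/8$.

We begin with the limit that applies to all estimators.

**Proposition 1.** Every $(\epsilon,\delta)$-accurate estimator of $M_k$ uses $n\ge(c_k-o(1))\log(1/\delta)/\epsilon^\kappa$ samples.

The proof compares two Bernoulli losses. Their parameters approach an interior point when $k\ge1/2$, and approach zero at a fixed ratio when $k<1/2$ (Appendix B).

To match this bound, we correct the plug-in estimator. Set

$$J=\lceil\log(1/\delta)\rceil,\qquad t=\frac{\log(12J/\delta)}n,\qquad \mathcal I=\Big\{v\ge0: D\big(\hat M^{1/k}\,\big\|\,v^{1/k}\big)\le(1+1/J)^{1/k}\,t\Big\}.\tag{2}$$

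The set $\mathcal I$ is a compact interval containing $\hat M$. Let $\widetilde M$ be its midpoint if $k\le1/2$, and let $\widetilde M=\hat M$ if $k>1/2$. For $k\le1/2$, the estimate is positive even when all observed losses are equal. This allows for a small group that the sample missed.

**Theorem 1.** Let $k\in(0,1]$.

(a) For all $\epsilon,\delta\in(0,1)$, the plug-in estimator is $(\epsilon,\delta)$-accurate whenever $n\ge2\log(6/\delta)/\epsilon^\kappa$.

(b) The optimal sample complexity of estimating $M_k$ is

$$\big(c_k+o(1)\big)\frac{\log(1/\delta)}{\epsilon^\kappa},$$

and $\widetilde M$ attains it. It still does so when applied to losses rounded down to multiples of $1/n$, and then takes $O(n)$ time with unit-cost real operations.

(c) For $k\le1/2$, the sample complexity of the plug-in estimator is $(1+o(1))\log(1/\delta)/\epsilon^{1/k}$.

*Proof sketch.* Part (a) follows from (1) and a tail bound for $\int_0^1\mathrm{kl}(\hat S\|S)$. The main work in (b) is to show that no loss distribution is harder than a Bernoulli one, even by a constant factor.

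For $k\le1/2$, once the centering $\mu$ is held fixed, $M^{1/k}$ is a maximum of nonnegative linear functionals of $P$. A bound on $D$ survives both integration and maximization. As a result, $n\hat M^{1/k}$ obeys essentially the Chernoff bound of a single Poisson variable. Inverting that bound gives $\mathcal I$.

For $k>1/2$, we follow MWLD along the segment from $P$ to $\hat P$. Optimality of the worst group makes its influence function continuous in the loss, and forces its variance to be at most $\sigma_k^2$. Bernstein's inequality on a finite net of such functions gives the constant.

The case $k=1/2$ uses the first argument when $M$ is small and the second otherwise. Appendices A–E contain the complete proof. ∎

## 4 A Closer Look at General Weights and Connection to Risk Measures

### 4.1 All Size-Based Weighting Functions

We now allow any $\phi$, with no monotonicity or continuity assumption. Define

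$$R_\phi(s)=\sup_{0<\alpha<1}\phi(\alpha)\min\Big\{1-\alpha,\ \sqrt{s(1-\alpha)/\alpha}\Big\}.$$

**Theorem 2.** Let $n\ge1$, $\delta\in(0,1)$ and $s=2\log(6/\delta)/n$. With probability at least $1-\delta$, simultaneously for all $\phi$,

$$|M_\phi(\hat P)-M_\phi(P)|\le R_\phi(s).$$

Conversely, if $\delta\le1/12$, every $(\epsilon,\delta)$-accurate estimator of $M_\phi$ has $\epsilon\ge R_\phi(s)/16$.

*Proof sketch.* One integrated divergence controls $L_{\hat P}-L_P$ at all group sizes. For the converse, we join a constant loss to a Bernoulli loss by a chain of statistically indistinguishable steps. MWLD must change substantially on one of them. See Appendices A and B. ∎

Since the event is common to all weights, an auditor may choose $\phi$ after seeing the data.

**Corollary 1.** A uniformly consistent estimator of $M_\phi$ exists if and only if $\phi(\alpha)\to0$ as $\alpha\to0$. A sample size polynomial in $1/\epsilon$ and $\log(1/\delta)$ suffices if and only if $\phi(\alpha)=O(\alpha^k)$ for some $k>0$.

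### 4.2 Coherent Risk Measures

Consider a functional

$$\rho(P)=\sup_{\psi\in\Psi}\int_0^1\psi(S(x))\,dx,$$

where each $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$. By Kusuoka's representation [10], law-invariant coherent risk measures on an atomless space take this form on $[0,1]$-valued losses. Let $c(\alpha)=\rho(\mathrm{Ber}(\alpha))$. Kania [8] bounds the minimax error above by $c$ evaluated at order $n^{-1/2}$, and below by order $c(1/n)$. The exact order is given by

$$R_\rho(s)=\sup_{0<\alpha\le1}c(\alpha)\min\{1,\sqrt{s/\alpha}\}.$$

**Proposition 2.** Let $\delta\le1/12$ and $s=2\log(6/\delta)/n$. The estimator $\rho(\hat P)$ is $(\sqrt2R_\rho(s),\delta)$-accurate. Every $(\epsilon,\delta)$-accurate estimator of $\rho$ has $\epsilon\ge R_\rho(s)/32$.

The proof is in Appendix B.

## 5 Related work

**Algorithmic fairness.** MWLD is due to Khani et al. [9]. So are the observations that the worst group for $w^k$ is a threshold set of the loss, that sorting computes the plug-in estimator, and that the uniform weight cannot be estimated. Lemma 3 refines the first of these by locating the threshold, and Corollary 1 extends the last.

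**Risk measures and distributional robustness.** Duchi and Namkoong [4] found the analogous change of exponent for Cressie–Read robust risks. Bartl and Tangpi [1] and Kania [8] treat general law-invariant risk measures, with upper and lower rates that need not match. Kania also characterizes uniform consistency through the Bernoulli profile $c$, which parallels the first half of Corollary 1.

Mansouri [12] gives the minimax rate for conditional value at risk at one level. Inequalities (4.1)–(4.2) of that paper do not depend on the level, so they also yield the order of the bound in Theorem 1(a), with an unspecified constant. We therefore do not claim the exponent alone as new. Our contributions are the exact constants, the estimator that attains them, the suboptimality of the plug-in estimator, and matching bounds for arbitrary weights and coherent risk measures.

**Sharp constants and techniques.** Optimal leading constants at high confidence have been studied for the mean by Catoni [2] and by Lee and Valiant [11]. Comparing minimax error with the hardest two-point problem follows Le Cam, and Donoho and Liu [3]. The change of measure in Proposition 1 is the classical one for Chernoff information [14].

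Our use of $\mathbb E(\ell-u)_+$ is modeled on Rockafellar and Uryasev [13], and differentiating at a fixed optimizer is the usual envelope argument. Lemma 1 is a form of the rule that $e$ times a geometric mean of p-values is a p-value [15]. Integrating the divergence avoids the iterated logarithm that its supremum incurs [5].

## 6 Conclusion

We determined the sample complexity of $\mathrm{MWLD}(w^k)$ up to a factor $1+o(1)$ for every $k\in(0,1]$, and attained it in linear time. For arbitrary size-based weights, we determined the minimax error up to an absolute constant. Two questions remain. Do Bernoulli losses determine the exact constant for every size-based weight? What replaces $c_k\log(1/\delta)$ when $\delta$ stays fixed?

## A Uniform convergence over group sizes

We use the following standard facts [6, 7]. Both $D$ and $\mathrm{kl}$ are jointly convex, and they increase when either argument moves away from the other. The function $D$ is homogeneous of degree one. Moreover,

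$$(a-b)^2\le2\max(a,b)\,\mathrm{kl}(a\|b),\qquad (a-b)^2\le\tfrac12\mathrm{kl}(a\|b),\qquad(\sqrt x-\sqrt y)^2\le D(x\|y).\tag{3}$$

*Chernoff's inequality* gives $\Pr[n\,\mathrm{kl}(\hat S(x)\|S(x))>y]\le2e^{-y}$ for each $x$ and $y\ge0$. *Bernstein's inequality* gives, for $f$ with values in $[0,b]$ and standard deviation $\mathrm{sd}_P(f)$,

$$\Pr\big[|(\hat P-P)f|>\mathrm{sd}_P(f)\sqrt{2t}+bt\big]\le2e^{-nt}.$$

For an interval $I\subseteq[0,1]$ of positive length, define

$$K_I=\frac1{|I|}\int_I\mathrm{kl}(\hat S(x)\|S(x))\,dx,\qquad K=K_{[0,1]}.$$

Replacing $\ell$ by $1-\ell$, which we call *reflection*, turns $K_I$ into $K_{1-I}$ and preserves $M_\phi$. Until Appendix E, $t>0$ and the integer $J\ge1$ are arbitrary.

**Lemma 1.** $\Pr[K_I>t]\le6e^{-nt}$.

*Proof.* We may assume $y=nt-1\ge0$. Integrating Chernoff's inequality gives $\mathbb E(n\,\mathrm{kl}(\hat S(x)\|S(x))-y)_+\le2e^{-y}$ for every $x$. Jensen's inequality and Fubini's theorem give $\mathbb E(nK_I-y)_+\le2e^{-y}$. By Markov's inequality, $\Pr[nK_I>y+1]\le2e^{-y}\le6e^{-nt}$. ∎

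**Lemma 2.** For all $\alpha\in(0,1)$,

$$|L_{\hat P}(\alpha)-L_P(\alpha)|\le\min\big\{\alpha(1-\alpha),\sqrt{2\alpha(1-\alpha)K}\big\}.$$

*Proof.* The first bound holds because $0\le G_\alpha\le G_\alpha(\alpha)=\alpha(1-\alpha)$. The second follows by Cauchy–Schwarz from

$$(G_\alpha(a)-G_\alpha(b))^2\le2\alpha(1-\alpha)\,\mathrm{kl}(a\|b),$$

which we now prove. If $a,b\le\alpha$, the left side is $(1-\alpha)^2(a-b)^2$, and (3) applies. If $a,b\ge\alpha$, it is $\alpha^2(a-b)^2$, and we apply (3) to $1-a$ and $1-b$. If $\alpha$ lies between $a$ and $b$, then

$$|G_\alpha(a)-G_\alpha(b)|\le\max\{G_\alpha(\alpha)-G_\alpha(a),\,G_\alpha(\alpha)-G_\alpha(b)\}.$$

The earlier cases bound both terms, since $\mathrm{kl}(a\|\alpha)$ and $\mathrm{kl}(\alpha\|b)$ are at most $\mathrm{kl}(a\|b)$. ∎

*Proof of the upper bound in Theorem 2, and of Theorem 1(a).* By (1) and Lemma 2, $|M_\phi(\hat P)-M_\phi(P)|\le R_\phi(2K)$ for all $\phi$. By Lemma 1, $2K\le s$ with probability at least $1-\delta$.

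For $\phi(\alpha)=\alpha^k$, we have $\min\{1,\sqrt{s/\alpha}\}\le(s/\alpha)^{1/\kappa}$ and $k\ge1/\kappa$. Hence $R_\phi(s)\le s^{1/\kappa}$, which gives Theorem 1(a). ∎

Next we describe the worst group. For $m\in[0,1]$, put

$$M^+(P,m)=\sup_g\mathbb E[g]^k\big(\mathbb E[\ell\mid g]-m\big)_+,\qquad T(u)=\mathbb E(\ell-u)_+=\int_u^1S(x)\,dx.$$

**Lemma 3.** (i) For $k<1$,

$$M^+(P,m)^{1/k}=\max_{m\le u\le1}H_m(u)\,T(u),\qquad H_m(u)=\frac1k\Big(\frac{u-m}{1-k}\Big)^{(1-k)/k}.$$

(ii) Let $k\le1$ and $M_k(P)>0$. After reflection if necessary, $M_k(P)$ is attained by a group $g=\mathbb I[\ell>u]$ whose mass $\alpha$ and discrepancy $\Delta=\mathbb E[\ell\mid g]-\mu>0$ satisfy

$$M_k(P)^{1/k}\le\alpha\le\tfrac12,\qquad u=\mu+(1-k)\Delta.\tag{4}$$

*Proof.* (i) Take a group of mass $\alpha$ with $\Delta=\mathbb E[\ell\mid g]-m>0$, and set $u=m+(1-k)\Delta$. Then $T(u)\ge\mathbb E[g(\ell-u)]=k\alpha\Delta$, so $(H_m(u)T(u))^k\ge\alpha^k\Delta$.

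Conversely, given $u\ge m$ with $T(u)>0$, take $g=\mathbb I[\ell>u]$. The weighted AM–GM inequality gives

$$\alpha^k\Delta=\alpha^k\Big[(1-k)\frac{u-m}{1-k}+k\frac{T(u)}{k\alpha}\Big]\ge(H_m(u)T(u))^k.\tag{5}$$

The maximum over $u$ exists by continuity.

(ii) Let $k<1$, and reflect so that $M_k(P)=M^+(P,\mu)$. At a maximizing $u$, (5) is an equality. The two averaged terms are then equal, so $(u-\mu)/(1-k)=\Delta$. The complementary group has weighted discrepancy $(1-\alpha)^{k-1}\alpha\Delta$. This cannot exceed $\alpha^k\Delta$, so $\alpha\le1/2$.

For $k=1$, both $\{\ell>\mu\}$ and $\{\ell<\mu\}$ are optimal, and one of them has mass at most $1/2$. In all cases $M_k(P)=\alpha^k\Delta\le\alpha^k$. ∎

In particular,

$$M_k(\mathrm{Ber}(p))=p^k(1-p)\qquad(0\le p\le1/2).\tag{6}$$

## B Lower bounds and general weights

We use Le Cam's inequalities [7]. If an $(\epsilon,\delta)$-accurate estimator exists and its target differs by more than $2\epsilon$ between $P$ and $Q$, then

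$$2\delta\ge\int\min(dP^n,dQ^n)\ge\frac12\Big(\int\sqrt{dP\,dQ}\Big)^{2n}.\tag{7}$$

Also, $\theta=\theta(r)$ is the logarithmic mean of $r$ and $1$, so

$$r<\theta<1,\qquad D(\theta\|r)=D(\theta\|1).\tag{8}$$

*Proof of Proposition 1.* Let $P=\mathrm{Ber}(p)$ and $Q=\mathrm{Ber}(q)$, with $p,q\in(0,1)$, have MWLD values more than $2\epsilon$ apart. Let $\Pi=\mathrm{Ber}(\pi)$ with $\pi\in(0,1)$. Put $X=\log(d\Pi^n/dP^n)$ and $Y=\log(d\Pi^n/dQ^n)$. By (7) and Jensen's inequality,

$$2\delta\ge\mathbb E_{\Pi^n}e^{-\max(X,Y)}\ge e^{-\mathbb E_{\Pi^n}\max(X,Y)}.$$

Since $\mathbb E\max(X,Y)\le\max(\mathbb EX,\mathbb EY)+\frac12\mathrm{sd}(X-Y)$, we get

$$nd+\tfrac12\sqrt{nv}\ge\log\frac1{2\delta},$$

where

$$d=\max\{\mathrm{kl}(\pi\|p),\mathrm{kl}(\pi\|q)\},\qquad v=\pi(1-\pi)\log^2\frac{q(1-p)}{p(1-q)}.$$

Whenever $v=O(d)$, this implies $n\ge(1-o(1))\log(1/\delta)/d$. Fix $\zeta>0$.

*Case $k\ge1/2$.* Let $b(p)=p^k(1-p)$, and fix $\pi\in(0,1/2)$ with $b'(\pi)\ne0$. Take $p,q=\pi\pm(1+\zeta)\epsilon/|b'(\pi)|$. By (6), the MWLD values differ by more than $2\epsilon$ when $\epsilon$ is small. Taylor expansion gives

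$$d\sim\frac{(1+\zeta)^2\epsilon^2}{2\pi(1-\pi)b'(\pi)^2},\qquad v=O(\epsilon^2).$$

The supremum of $\pi(1-\pi)b'(\pi)^2$ is $\sigma_k^2$. Optimize over $\pi$ and let $\zeta\to0$.

*Case $k<1/2$.* Fix $r\in(0,1)$, and take

$$q=\Big(\frac{2(1+\zeta)\epsilon}{1-r^k}\Big)^{1/k},\qquad p=rq,\qquad\pi=\theta(r)q.$$

By (6), the difference of MWLD values is asymptotic to $2(1+\zeta)\epsilon$. By (8), $d\sim qD(\theta(r)\|1)$. Also $v=O(q)$. Optimize over $r$ and let $\zeta\to0$. ∎

*Proof of the lower bound in Theorem 2.* Consider any target that has an $(\epsilon,\delta)$-accurate estimator, and let $b(p)$ be its value at $\mathrm{Ber}(p)$. We claim that

$$|b(\alpha)-b(0)|\le16\epsilon\max\big\{1,\sqrt{\alpha(1-\alpha)/s}\big\}\qquad(0<\alpha\le1/2).\tag{9}$$

Write $\alpha=\sin^2\omega$ with $0<\omega\le\pi/4$. Put $N=\lceil4\omega/\sqrt s\rceil$, $h=\omega/N$, and $p_j=\sin^2(jh)$ for $0\le j\le N$. Consecutive laws $\mathrm{Ber}(p_j)$ have affinity $\int\sqrt{dP\,dQ}=\cos h$. For $h\le\pi/4$ we have $\cos^2h\ge1-h^2\ge e^{-2h^2}$. Since $h^2\le s/16$ and $\delta\le1/12$,

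$$\tfrac12(\cos h)^{2n}\ge\tfrac12e^{-ns/8}=\tfrac12(\delta/6)^{1/4}>2\delta.$$

By (7), each step changes $b$ by at most $2\epsilon$. Finally, $\sqrt{\alpha(1-\alpha)}=\frac12\sin2\omega\ge2\omega/\pi$, so $N\le1+2\pi\sqrt{\alpha(1-\alpha)/s}$. Summing over the steps proves (9).

For $M_\phi$ we have $b(0)=0$. For any $\alpha\in(0,1)$, the law $\mathrm{Ber}(\min(\alpha,1-\alpha))$ has a group of mass $\alpha$ with absolute discrepancy $1-\alpha$. So $b(\min(\alpha,1-\alpha))\ge\phi(\alpha)(1-\alpha)$. Substituting in (9) and taking the supremum over $\alpha$ gives $R_\phi(s)\le16\epsilon$. ∎

*Proof of Corollary 1.* For $s\le1/2$ and $a\in(0,1)$,

$$\tfrac12\sup_{\alpha\le s}\phi(\alpha)\le R_\phi(s)\le\max\Big\{\sup_{\alpha\le a}\phi(\alpha),\sqrt{s/a}\Big\}.$$

With Theorem 2, this proves the first equivalence. If $\phi(\alpha)=O(\alpha^k)$, then $R_\phi(s)=O(s^{\min(k,1/2)})$, so polynomially many samples suffice. Conversely, polynomial sample complexity at $\delta=1/12$ gives error $O(n^{-k})$ for some $k>0$. Then $\sup_{\alpha\le1/n}\phi(\alpha)=O(n^{-k})$, and so $\phi(\alpha)=O(\alpha^k)$. ∎

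*Proof of Proposition 2.* Let $m=\max(a,b)>0$. Concavity and (3) give, for every $\psi\in\Psi$,

$$|\psi(a)-\psi(b)|\le c(m)\frac{|a-b|}m\le R_\rho\big(2\,\mathrm{kl}(a\|b)\big).$$

From its definition, $R_\rho(y)\le R_\rho(s)\sqrt{1+y/s}$. Integration and Jensen's inequality give $|\rho(\hat P)-\rho(P)|\le R_\rho(s)\sqrt{1+2K/s}$. Lemma 1 now gives the upper bound.

For the lower bound, (9) gives $c(\alpha)\min\{1,\sqrt{s/\alpha}\}\le16\epsilon$ when $\alpha\le1/2$. For larger $\alpha$, use $c(\alpha)\le1\le2c(1/2)$ and the bound at $1/2$. ∎

## C Sharp bounds for $k\le1/2$

**Lemma 4.** Let $k\le1/2$. Then $1\le\Gamma_k\le2$ and $\Gamma_{1/2}=2$. If $D(x\|a)\le s$ and $D(x\|b)\le s$, then

$$|x^k-a^k|\le s^k,\qquad|a^k-b^k|\le(\Gamma_ks)^k.$$

*Proof.* Since $2k\le1$, we have $|x^k-a^k|\le|\sqrt x-\sqrt a|^{2k}$. With (3), this proves the first inequality. By (8),

$$2D(\theta\|1)=D(\theta\|1)+D(\theta\|r)=2D(\theta\|\sqrt r)+(1-\sqrt r)^2\ge(1-r^k)^{1/k}.$$

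So $\Gamma_k\le2$. Letting $r\to0$ gives $\Gamma_k\ge1$. As $r\to1$, we have $D(\theta\|1)\sim(1-r)^2/8$, which gives $\Gamma_{1/2}=2$.

For the second inequality, assume $a<b$. If $a=0$, then $x=0$ and $b\le s$, which suffices. Otherwise set $r=a/b$ and $x_0=b\theta(r)\in(a,b)$. If $x\le x_0$, then $D(x\|b)\ge D(x_0\|b)$. If $x\ge x_0$, then $D(x\|a)\ge D(x_0\|a)$. In both cases (8) gives

$$s\ge bD(\theta(r)\|1)\ge(b^k-a^k)^{1/k}/\Gamma_k.\qquad∎$$

**Lemma 5.** Let $k\le1/2$, and form $\mathcal I$ and $\widetilde M$ as in (2) with any $t$ and $J$. With probability at least $1-6Je^{-nt}$, we have $|\hat\mu-\mu|\le\sqrt{t/2}$ and

$$|\widetilde M-M|\le(1+1/J)(c_kt)^k+|\hat\mu-\mu|,\qquad|\hat M-M|\le(1+1/J)\,t^k+|\hat\mu-\mu|.$$

*Proof.* Split $[0,1]$ into $J$ equal intervals. By Lemma 1, with the stated probability $K_I\le t$ on each of them. This event is invariant under reflection. It implies $K\le t$, so $|\hat\mu-\mu|\le\sqrt{t/2}$ by (3).

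Let $M'=\sup_g\mathbb E[g]^k|\mathbb E[\ell\mid g]-\hat\mu|$, where expectations are under the population and $\hat\mu$ is treated as a number. Then $|M'-M|\le|\hat\mu-\mu|$. We show that $M'\in\mathcal I$.

By convexity and homogeneity of $D$, for every $u$,

$$D(\hat T(u)\|T(u))\le\int_u^1D(\hat S\|S)\le\int_u^1\mathrm{kl}(\hat S\|S)\le(1-u+1/J)\,t.$$

For $u\in[\hat\mu,1]$, the weighted AM–GM inequality gives

$$\big(H_{\hat\mu}(u)(1-u+1/J)\big)^k=\Big(\frac{u-\hat\mu}{1-k}\Big)^{1-k}\Big(\frac{1-u+1/J}k\Big)^k\le1+1/J.$$

Therefore, with $s=(1+1/J)^{1/k}t$,

$$D\big(H_{\hat\mu}(u)\hat T(u)\,\big\|\,H_{\hat\mu}(u)T(u)\big)\le s.$$

The same holds after reflection. By Lemma 3(i), we can thus write

$$X:=\hat M^{1/k}=\max_ix_i,\qquad Y:=(M')^{1/k}=\max_iy_i$$

over a common index set, with $D(x_i\|y_i)\le s$ for all $i$.

If $X\ge Y$, choose $i$ with $x_i=X$. Then $y_i\le Y\le X$, so $D(X\|Y)\le D(x_i\|y_i)\le s$. If $X<Y$, choose $i$ with $y_i=Y$. Then $x_i\le X<Y$, and the same conclusion follows. Hence $M'\in\mathcal I$.

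Lemma 4 now gives $|\hat M-M'|\le s^k$. It also bounds the half-length of $\mathcal I$ by $\frac12(\Gamma_ks)^k=(1+1/J)(c_kt)^k$. ∎

## D Sharp bounds for $k\ge1/2$

Define

$$f_{\alpha,u}(\ell)=\alpha^{k-1}\big[(1-\alpha)(\ell-u)_++\alpha(u-\ell)_+\big].$$

Up to an additive constant, this will be the influence function of the worst group. The next lemma shows that Bernoulli losses are extremal for its variance.

**Lemma 6.** Let $k\in[1/2,1]$, and let $\alpha,u$ be as in Lemma 3(ii). Then $\mathrm{Var}_P(f_{\alpha,u})\le\sigma_k^2$.

*Proof.* Write $f=f_{\alpha,u}$, $\beta=1-\alpha$, $x=k\beta$ and $y=1-x$. Let

$$d=\mathbb E[\ell\mid\ell>u]-\mathbb E[\ell\mid\ell\le u]\in(0,1].$$

Then $\Delta=\beta d$, and (4) gives

$$\mathbb E(\ell-u)_+=\alpha xd,\qquad\mathbb E(u-\ell)_+=\beta yd.$$

These expectations are at most $\alpha(1-u)$ and $\beta u$ respectively. So $1-u-xd$ and $u-yd$ are nonnegative, and their sum is $1-d$. Using $(\ell-u)_+\le1-u$ and $(u-\ell)_+\le u$, we obtain

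$$\begin{aligned}\alpha^{2-2k}\,\mathbb Ef^2&\le\alpha\beta d\,\big[\beta x(1-u)+\alpha yu\big]\\&\le\alpha\beta d\,\big[d(\beta x^2+\alpha y^2)+(1-d)\max(\beta x,\alpha y)\big].\end{aligned}$$

Also $\alpha^{1-k}\mathbb Ef=\alpha\beta d$, and $\beta x^2+\alpha y^2-\alpha\beta=(x-\alpha)^2$. In terms of $\gamma=\alpha/\beta\in(0,1]$, it follows that

$$\mathrm{Var}(f)\le W(\gamma)\,Q(d),\qquad Q(d)=Ad^2+Bd(1-d),$$

where

$$W(\gamma)=\alpha^{2k-1}\beta^3=\frac{\gamma^{2k-1}}{(1+\gamma)^{2k+2}},\qquad A=(k-\gamma)^2,\qquad B=\begin{cases}k,&\gamma\le k,\\\gamma(1+\gamma-k),&\gamma>k.\end{cases}$$

In this notation, $\sigma_k^2=\sup_{0<\gamma\le1}W(\gamma)(k-\gamma)^2$. If $B\le2A$, then $Q$ is nondecreasing on $[0,1]$, so $Q\le A$. If $B>A$, then $Q\le B^2/(4(B-A))$. Put $\gamma_0=k-\sqrt{k/2}$, and note that $\gamma_0\ge(2k-1)/4$ by AM–GM.

*Case 1: $\gamma\le\gamma_0$.* Here $B\le2A$, so $\mathrm{Var}(f)\le W(\gamma)A\le\sigma_k^2$.

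*Case 2: $\gamma_0<\gamma\le k$.* Here

$$\mathrm{Var}(f)\le V(\gamma):=\frac{k^2\,W(\gamma)}{4(k-(k-\gamma)^2)},\qquad(\log V)'=\frac{2k-1-3\gamma}{\gamma(1+\gamma)}-\frac{2(k-\gamma)}{k-(k-\gamma)^2}.$$

The first fraction in $(\log V)'$ is at most $1$, because $2k-1\le4\gamma$. The second is nonnegative. If the first is positive, then $\gamma<k/3$, and the second is at least $4/3$. So $V$ is nonincreasing on $(\gamma_0,k]$. As $\gamma\downarrow\gamma_0$, it has the same limit as $W(\gamma)(k-\gamma)^2$, and this limit is at most $\sigma_k^2$.

*Case 3: $k<\gamma\le1$.* Here

$$\frac AB=\frac{\gamma-k}\gamma\cdot\frac{\gamma-k}{1+\gamma-k}\le\frac12\cdot\frac13,$$

so $Q\le\frac3{10}B$. Since $k,\beta\ge1/2$, we have $W(\gamma)B=\alpha^{2k-1}\cdot\alpha\beta\cdot y\le\frac14\cdot\frac34$. Thus $\mathrm{Var}(f)\le9/160$.

Taking $p=1/8$ in the definition of $\sigma_k^2$ gives

$$\sigma_k^2\ge8^{1-2k}\cdot\frac78\Big(\frac{7k-1}8\Big)^2.$$

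The right side is log-concave in $k\in[1/2,1]$. Its endpoint values are $175/2048$ and $63/1024$, and both exceed $9/160$. ∎

**Lemma 7.** Let $k\in[1/2,1]$ and $\eta\in(0,1)$. There are constants $C$ and $t_0>0$, depending only on $k$ and $\eta$, such that for all $n$ and all $t\le t_0$,

$$\Pr\big[|\hat M-M|>(\sigma_k+\eta)\sqrt{2t}\big]\le Ce^{-nt}.$$

This holds for every $P$ if $k>1/2$, and for every $P$ with $M\ge\eta$ if $k=1/2$.

*Proof.* We may assume that $P$ is not a point mass. Put $\xi=\eta/3$. If $k>1/2$, choose $a\in(0,1/2)$ with $3a^{k-1/2}\le\xi$. If $k=1/2$, put $a=\eta^2/4$.

*Step 1: a uniform Bernstein inequality.* Let $\mathcal F$ consist of the functions $f_{\alpha,u}$ with $\alpha\in[a,1/2]$ and $u\in[0,1]$, together with their reflections. They satisfy $0\le f\le1/a$ and $|f'|\le1/a$. Their derivatives form a compact subset of $L^2[0,1]$. Choose a finite set $\mathcal N\subset\mathcal F$ whose derivatives are a $\xi$-net of that subset.

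We work on the event that $K\le t$ and Bernstein's bound holds for every member of $\mathcal N$. It fails with probability at most $(6+2|\mathcal N|)e^{-nt}$. On this event, (3) gives $\|\hat S-S\|_2\le\sqrt{t/2}$. So every Lipschitz function $h$ satisfies

$$|(\hat P-P)h|=\Big|\int_0^1h'(\hat S-S)\Big|\le\|h'\|_2\sqrt{t/2}.\tag{10}$$

Also $\mathrm{sd}_P(h)\le\frac12(\max h-\min h)\le\frac12\|h'\|_2$. Apply both bounds to the difference between $f$ and its nearest net point. This gives

$$|(\hat P-P)f|\le(\mathrm{sd}_P(f)+\xi)\sqrt{2t}+t/a\qquad\text{for all }f\in\mathcal F.\tag{11}$$

*Step 2: interpolation.* Let $P_\tau=(1-\tau)P+\tau\hat P$ and $F(\tau)=M_k(P_\tau)$. The function $G_\alpha$ is 1-Lipschitz, with values in $[0,\alpha(1-\alpha)]$. Since $\alpha^{k-1}\min(\alpha,w)\le w^k$, (1) gives

$$|F(\tau)-F(\tau')|\le\big(|\tau-\tau'|\,\|\hat S-S\|_1\big)^k.\tag{12}$$

In particular, $F$ is continuous.

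Fix $\tau\in(0,1)$. Then $F(\tau)>0$, because $P_\tau$ is not a point mass. Apply Lemma 3(ii) to $P_\tau$ to obtain $g,\alpha,u,\Delta$. The bounds $K\le t$, (10) and (11) are invariant under reflection, so we may assume that no reflection is needed. Write $\mu_\tau=P_\tau\ell$.

With $g$ held fixed, let

$$\Phi(\nu)=(P_\nu g)^{k-1}\big(P_\nu(g\ell)-P_\nu g\cdot P_\nu\ell\big).$$

Near $\tau$, this function is differentiable and at most $F$, and $\Phi(\tau)=F(\tau)$. Differentiating and using (4),

$$\Phi'(\tau)=\alpha^{k-1}(\hat P-P)\big[g\cdot(\ell-\mu_\tau-(1-k)\Delta)-\alpha\ell\big]=(\hat P-P)f_{\alpha,u}.$$

*Step 3: groups with $\alpha\ge a$.* Write $f=f_{\alpha,u}$ and $h=(f-P_\tau f)^2$, so that $|h'|\le2/a^2$. Lemma 6 for $P_\tau$, together with (10), gives

$$\mathrm{Var}_P(f)\le Ph=P_\tau h-\tau(\hat P-P)h\le\sigma_k^2+a^{-2}\sqrt{2t}.$$

By (11), $|\Phi'(\tau)|\le(\sigma_k+2\xi)\sqrt{2t}$ if $t_0$ is small enough.

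*Step 4: groups with $\alpha<a$.* If $k=1/2$, then (12) gives $F(\tau)\ge\eta/2$ for small $t_0$. So $\alpha\ge a$ by (4), and this case does not occur.

Let $k>1/2$ and $\tau_*=\min(\tau,1-\tau)$. For $x\ge u$ we have $(1-\tau)S(x)+\tau\hat S(x)\le\alpha$, so $\max(S(x),\hat S(x))\le\alpha/\tau_*$. By (3), the quantity $\sqrt{2\alpha\,\mathrm{kl}(\hat S\|S)/\tau_*}$ bounds $|\hat S-S|$ on $[u,1]$. It also bounds $\alpha|\hat S-S|$ on $[0,u]$. Hence

$$|\Phi'(\tau)|\le\alpha^{k-1}\Big[\int_u^1|\hat S-S|+\alpha\int_0^u|\hat S-S|\Big]\le a^{k-1/2}\sqrt{2t/\tau_*}.$$

*Step 5: integration.* In every case,

$$|\Phi'(\tau)|\le U(\tau):=\Big(\sigma_k+2\xi+\frac{\xi}{3\sqrt{\min(\tau,1-\tau)}}\Big)\sqrt{2t}.$$

Since $\Phi$ touches $F$ from below, the continuous function $F(\tau)+\int_0^\tau U$ has a nonnegative lower right Dini derivative at every point of $(0,1)$. It is therefore nondecreasing, and $F(0)-F(1)\le\int_0^1U$. Traversing the segment in the other direction bounds $F(1)-F(0)$ in the same way. Finally, $\int_0^1\min(\tau,1-\tau)^{-1/2}d\tau=2\sqrt2<3$, so $\int_0^1U\le(\sigma_k+\eta)\sqrt{2t}$. ∎

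## E Proof of Theorem 1(b) and (c)

Take $J$ and $t$ from (2), and suppose $\delta\to0$ and $t\to0$. Then $nt\sim\log(1/\delta)$ and $6Je^{-nt}=\delta/2$. For each fixed $C$, eventually $Ce^{-nt}\le\delta/2$. We claim that, uniformly in $P$, with probability at least $1-\delta$,

$$|\widetilde M-M|\le(1+o(1))(c_kt)^{1/\kappa},\qquad\text{and, if }k\le\tfrac12,\quad|\hat M-M|\le(1+o(1))\,t^k.\tag{13}$$

For $k>1/2$, this is Lemma 7, since $\eta$ is arbitrary. For $k<1/2$, it is Lemma 5, since $\sqrt t=o(t^k)$. For $k=1/2$, fix a small $\eta>0$ and distinguish two cases.

*Suppose $M<\eta$.* Then $\mathrm{Var}(\ell)\le\mathbb E|\ell-\mu|=2M_1(P)\le2\eta$. Bernstein's inequality gives $|\hat\mu-\mu|\le2\sqrt{\eta t}+t$, except with probability $2e^{-nt}$. Lemma 5 now gives both bounds in (13), up to a factor $1+O(\sqrt\eta)$.

*Suppose $M\ge\eta$.* Lemma 7 gives $|\hat M-M|\le(\frac12+\eta)\sqrt{2t}$, so eventually $\hat M\ge\eta/2$. With $z=v/\hat M$,

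$$D(\hat M^2\|v^2)=\hat M^2(z^2-1-2\log z)=\hat M^2\big(2(z-1)^2+O(|z-1|^3)\big)\qquad(z\to1).$$

The endpoints of $\mathcal I$ are therefore $\hat M\pm(1+1/J)\sqrt{t/2}+O_\eta(t)$, and $|\widetilde M-\hat M|=O_\eta(t)$. Since $\frac12\sqrt{2t}=(c_{1/2}t)^{1/2}$, both bounds in (13) hold up to a factor $1+O(\eta)$.

As $\eta$ is arbitrary, (13) follows.

**Sample complexity of $\widetilde M$.** Fix $\zeta>0$, and take $n=\lceil(1+\zeta)c_k\log(1/\delta)/\epsilon^\kappa\rceil$. Then $c_kt\sim\epsilon^\kappa/(1+\zeta)$. By (13), $\widetilde M$ is eventually $(\epsilon,\delta)$-accurate. Proposition 1 gives the matching lower bound.

**Running time.** Rounding the losses down to multiples of $1/n$ lowers every group mean, and the population mean, by an amount in $[0,1/n]$. It therefore changes $M_k(P)$ by at most $1/n=o(\epsilon)$. The bound (13) is uniform in $P$, so it applies to the rounded losses.

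Counting sort orders these losses in $O(n)$ time. As in [9], prefix sums then evaluate all threshold groups in $O(n)$ time. Bisection locates the endpoints of $\mathcal I$ to precision $1/n$ in $O(\log n)$ steps. Here floors, powers and logarithms count as single operations. This proves (b).

**Sample complexity of the plug-in estimator.** Let $k\le1/2$. The second bound in (13) shows in the same way that $(1+o(1))\log(1/\delta)/\epsilon^{1/k}$ samples suffice.

For the converse, fix $\zeta>0$ and take $P=\mathrm{Ber}(p)$ with $p=((1+\zeta)\epsilon)^{1/k}$. By (6), $M>\epsilon$ when $\epsilon$ is small. With probability $(1-p)^n$, all observed losses vanish and $\hat M=0$. Accuracy therefore requires

$$n\ge\frac{\log(1/\delta)}{-\log(1-p)}=(1-o(1))\frac{\log(1/\delta)}{((1+\zeta)\epsilon)^{1/k}}.$$

Letting $\zeta\to0$ proves (c). ∎
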